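# Training Linear Attention without Spurious Solutions: How Many Heads Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yau et al. showed that one layer of multi-head linear attention in dimension $d$ can be learned by a convex relaxation with $d^2$ heads, and observed that extra heads also help SGD. We ask how many heads the ordinary nonconvex training loss needs before it has no spurious solutions. For plain matrix factorization the answer would be $d^2$ under each of the usual meanings of "spurious". For attention these meanings separate by constant factors. Excluding spurious second-order stationary points on every dataset takes $d^2-2d+O(\sqrt d)$ heads, and this many are necessary. Spurious local minima disappear earlier, by $\frac78d^2+O(d)$ heads, but persist up to $\frac7{12}d^2-O(d)$ heads. For arbitrary inputs and almost all labels, $d(d+1)/2$ heads exclude both. The last result follows from a general theorem: if a bilinear least-squares problem can fit every target with one factor frozen, then for almost every target all of its second-order stationary points are global minima.

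## 1 Introduction

Linear attention is one of the few Transformer components with a learning guarantee that covers all datasets. A multi-head linear attention layer (MHLA) with heads $(V_h,Q_h)$ depends linearly on the $d^2\times d^2$ matrix
$$W=\sum_{h\in[H]}\mathrm{flatten}(V_h)\,\mathrm{flatten}(Q_h)^T .$$
Yau et al. (2024) fit $W$ by regression and factor it into at most $d^2$ heads. In practice the heads are trained directly. Their experiments suggest that direct training improves as $H$ approaches $d^2$, and a standard argument shows that at $H=d^2$ every second-order stationary point is optimal. This raises our first question.

*How many heads does the training loss need in order to have no spurious solutions on any dataset?*

If the loss were strongly convex in $W$, there would be nothing to ask. The optimal $W$ would typically have full rank, and for any $H<d^2$ the best model of rank $H$ would be a local minimum that misses it.

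Attention is different, because it sees its context $Z$ only through the symmetric matrix $ZZ^T$. Almost half of the directions in $W$ have no effect on the output, and they include matrices of rank two. Heads can move along these directions at no cost in loss, which may let them leave a bad point.

We show that these free moves are of little use to a second-order test. Spurious second-order stationary points exist with $(d-1)^2$ heads, and this is tight up to $O(\sqrt d)$. The moves do help at higher order, and genuine local minima vanish once $H$ is about $\frac78d^2$. Local minima are still more persistent than one might expect. With $d(d+1)/2$ heads one can freeze every $Q_h$ and reach the optimum by linear regression, yet training both factors can get trapped with up to about $\frac7{12}d^2$ heads.

Our bad datasets have noiseless labels, and their inputs can be any inputs that pass the identifiability certificate of Yau et al. So conditions on the inputs of that kind cannot remove them, and we turn to the labels.

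*Do spurious solutions survive a small random perturbation of the labels?*

With at least $d(d+1)/2$ heads they do not, whatever the inputs are. In summary:

- We determine the number of heads that excludes spurious second-order stationary points on all datasets, up to an additive $O(\sqrt d)$ (Section 2.1).
- We prove that the corresponding number for local minima lies between $(\frac7{12}-o(1))d^2$ and $(\frac78+o(1))d^2$ (Section 2.2).
- We prove that $d(d+1)/2$ heads suffice for almost all labels, through a theorem about general bilinear models (Section 2.3).

## 2 Technical Overview

Throughout, $d\ge3$ and $H\ge1$.

**Definition 2.1 (Multi-Head Linear Attention).** Let $\Omega_H$ be the set of parameters $\Theta=\{(V_h,Q_h)\}_{h\in[H]}$ with $V_h,Q_h\in\mathbb R^{d\times d}$. For $Z\in\mathbb R^{d\times n}$,
$$\mathrm{MHLA}_\Theta(Z)=\sum_{h\in[H]}V_hZZ^TQ_hZ[:,n].$$
On a dataset $D=\{(Z_i,y_i)\}_{i\in[N]}$, whose sequence lengths may vary, the loss is
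$$\mathcal L(\Theta)=\frac1{2N}\sum_{i\in[N]}\|\mathrm{MHLA}_\Theta(Z_i)-y_i\|^2 .$$
We write $\mathcal L^*$ for its minimum over all numbers of heads.

**Definition 2.2 (Spurious Solutions).** A *second-order stationary point* (SOSP) has zero gradient and positive semidefinite Hessian. An SOSP or local minimum is *spurious* if its loss exceeds $\mathcal L^*$.

Every MHLA function has a representation with $d(d+1)/2$ heads (Lemma A.1). So for $H\ge d(d+1)/2$, which includes all our thresholds when $d$ is large, "spurious" simply means "not a global minimum in $\Omega_H$".

**Definition 2.3 (Certified Inputs; Yau et al.).** Let $\mathcal H(Z)$ be the vector of features $(ZZ^T)_{jk}\,Z_{ln}$ for $j\le k$ and $l\in[d]$. The inputs are *certified* if $\frac1N\sum_i\mathcal H(Z_i)\mathcal H(Z_i)^T$ is positive definite.

For $n\ge2$ the features are linearly independent polynomials, so any $d^2(d+1)/2$ generic inputs are certified. Labels are *realizable* if they are the outputs of some MHLA. In that case $\mathcal L^*=0$.

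### 2.1 Second-order stationary points

**Theorem 2.4 (Second-Order Threshold).**

(a) If $H\ge(d-1)^2+2\sqrt d+1$, then no dataset has a spurious SOSP.

(b) If $H\le(d-1)^2$, then for all certified inputs there are realizable labels with a spurious SOSP.

**Proof Idea:** Let $x=(x_1,\dots,x_d)$ be indeterminates. Let $A$ and $B$ be the $d\times H$ matrices of linear forms with columns $V_hx$ and $Q_h^Tx$. The function computed by $\Theta$ is determined by the matrix of quadratic forms $AB^T$. Free moves then come from relations such as $As=0$, where $s$ is a vector of linear forms. These are called linear syzygies.

At a spurious SOSP, certain relations are forbidden, since they would expose negative curvature. For (a), we show that columns of $A$ and $B$ spanning subspaces of codimension below $2d-O(\sqrt d)$ must satisfy a forbidden relation. For (b), we let all heads ignore one coordinate and put the residual there. The proofs are in Appendix B.

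### 2.2 Local minima

**Theorem 2.5 (Local Minimum Threshold).**

(a) If $H\ge(7d^2+2d)/8$, then no dataset has a spurious local minimum.

(b) If $H\le\binom{d-1}2+\big\lfloor\frac{d(d+1)}{12}\big\rfloor$, then for all certified inputs there are realizable labels with a spurious local minimum.

The bound in (b) is $\frac7{12}d^2-O(d)$. It is at least $d(d+1)/2$ when $d\ge23$.

For $d\ge18$ the bound in (a) is at most $(d-1)^2$. Between these two values every local minimum is global on every dataset, although some datasets have non-global critical points that no Hessian test can reject.

Part (a) of each theorem holds for any convex $C^2$ function of the predictions, including cross-entropy, with the same proof.

**Proof Idea:** A local minimum remains a local minimum after a small free move. The second-order conditions therefore hold along a whole affine family of parameters. Differentiating them along the family forces the product of two large matrix spaces to have a small span. A count of leading terms shows that this is impossible above $\frac78d^2$ heads.

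For (b), we use about $d^2/2$ skew-symmetric heads and $d^2/12$ generic symmetric heads. The first-order free moves that bring in the ignored coordinate then correspond to alternating 3-tensors, and all of them increase the loss at second order. The proofs are in Appendix C.

### 2.3 Generic labels

**Theorem 2.6 (Benign Landscape for Almost All Labels).** Let $H\ge d(d+1)/2$ and fix any inputs $Z_1,\dots,Z_N$. There is a nonzero polynomial $\pi$ such that $\mathcal L$ has no spurious SOSP whenever $\pi(y_1,\dots,y_N)\ne0$.

In particular, the conclusion holds with probability one after adding arbitrarily small Gaussian noise to any labels. By Theorem 2.5(b), the exceptional labels cannot be dropped from the statement when $d\ge23$, even if one only asks about local minima.

Theorem 2.6 is a special case of the following result.

**Theorem 2.7 (Bilinear Least Squares).** Let $\Phi:\mathbb R^p\times\mathbb R^q\to\mathbb R^m$ be bilinear. Suppose that $\Phi(\cdot,b_0)$ is onto for some $b_0$. Then, for all $t$ outside the zero set of a nonzero polynomial, every SOSP of $\frac12\|\Phi(a,b)-t\|^2$ satisfies $\Phi(a,b)=t$.

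**Proof Idea:** If the conclusion failed, spurious SOSPs would vary smoothly over an open set of targets. The residual is minus the gradient of the critical value, so its Jacobian is symmetric. Combined with the Hessian condition, this symmetry shows that $\Phi(\cdot,b)$ fails to be onto for an open set of $b$. But one good $b_0$ makes almost every $b$ good. The proof is in Appendix D.

## 3 Application to Gradient Training

Our theorems have direct consequences for the gradient flow $\dot\Theta=-\nabla\mathcal L(\Theta)$.

**Corollary 3.1 (Gradient Flow).**

(a) In the setting of Theorem 2.4(a), or that of Theorem 2.6 with $\pi\neq0$, almost every initialization has the following property. If its trajectory is bounded, then it converges to a point of loss $\mathcal L^*$.

(b) On the datasets of Theorem 2.5(b), there is a nonempty open set of initializations whose trajectories are bounded and whose loss stays bounded away from $\mathcal L^*=0$.

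Noiseless labels from a small teacher, as in the experiments of Yau et al., form a set of measure zero. Theorem 2.6 does not cover them, and they can indeed be exceptional.

**Proposition 3.2 (A One-Head Teacher).** Let $d\ge5$. Suppose that the inputs are certified and that their empirical distribution is invariant under negating any one row of $Z$. Label them with the single head $V=e_de_{d-1}^T$, $Q=e_{d-2}e_d^T$. Then for every even $H\le(d-3)(d-4)$ there is a spurious SOSP at which the model outputs zero.

The same proof applies to the population loss for $n\ge2$ independent standard Gaussian tokens.

## 4 Related Work

### 4.1 Training and geometry of linear attention

The model, the regression algorithm and the certificate are due to Yau et al. (2024). Their evidence on direct training is experimental. Gradient flow for linear attention has been analyzed for in-context regression under Gaussian data (Zhang et al., 2024; Zhang et al., 2025). For softmax attention, Deora et al. (2023) give guarantees under realizability conditions, and Petit et al. (2026) study the limit of many heads. Henry et al. (2024) and Alexandr et al. (2026) describe the algebraic geometry of the functions computed by single-head linear attention.

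To our knowledge, the best previous landscape guarantee for MHLA on arbitrary inputs was $H\ge d^2$. It follows from the rank-deficiency argument for factorized problems (Burer and Monteiro, 2005; Ha et al., 2020).

### 4.2 Landscapes of factorized problems

Guarantees based on restricted isometry (Park et al., 2016; McRae and Zhang, 2026) do not apply here, because our measurement map annihilates matrices of rank two. McRae (2026) goes beyond restricted isometry for the recovery of a low-rank ground truth. We assume no such ground truth.

For semidefinite programs with $m$ constraints and generic cost, rank about $\sqrt{2m}$ excludes spurious SOSPs (Boumal et al., 2016), and this is essentially tight (Waldspurger and Waters, 2020). Here $m=d^3(d+1)/2$, so a bound of that form exceeds $d^2$. Those arguments also perturb the cost in every direction of the matrix variable, which labels cannot do. Theorem 2.7 perturbs only the target. Smooth dependence of critical points on a generic parameter is a familiar tool in semialgebraic optimization (Drusvyatskiy et al., 2016).

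Levin et al. (2024) develop a general theory of parametrized landscapes, in which preserving local minima and having benign SOSPs are independent properties. Our lower bounds follow their pattern of turning a local obstruction into a convex quadratic cost.

The closest work in technique is that of Legat et al. (2023) and Blekherman et al. (2024), who use syzygies to study SOSPs of sum-of-squares problems. They work with symmetric factorizations of a single polynomial, while attention leads to asymmetric factorizations of a matrix of quadrics. Moving within a level set before descending is also an established idea (Burer and Monteiro, 2005; Venturi et al., 2019).

## 5 Conclusion and Limitations

The $d^2$ heads of the convex relaxation are almost all needed if every SOSP must be optimal on every dataset. A constant fraction of them can be removed if only local minima matter, and almost half can be removed if the labels are generic.

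Two constants remain open. We locate the threshold for local minima only between $\frac7{12}$ and $\frac78$ of $d^2$. We also do not know whether $d(d+1)/2$ is optimal for generic labels, although counting parameters shows that order $d^2$ is necessary on certified inputs. Our results concern exact stationary points of the unregularized loss. They give no convergence rate, and Corollary 3.1(a) assumes a bounded trajectory. We ran no experiments.

## A Attention as a Product of Matrices of Linear Forms

Let $F$ be the $d$-dimensional space of real linear forms in $x=(x_1,\dots,x_d)$. Let $\mathcal M$ be the space of $d\times d$ matrices of quadratic forms in $x$. For $M\in\mathcal M$, write $M[i,l;jk]$ for the coefficient of $x_jx_k$ in entry $(i,l)$, and put
$$f_M(Z)=\sum_{t\in[n]}M(Z[:,t])\,Z[:,n].$$
We identify $\Theta$ with the pair $A,B\in F^{d\times H}$ whose columns are $a_h=V_hx$ and $b_h=Q_h^Tx$. Then $AB^T=\sum_hV_hxx^TQ_h$, so
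$$\mathrm{MHLA}_\Theta=f_{AB^T}.$$

Thus $\mathcal L(\Theta)=\ell(AB^T)$ for a convex quadratic $\ell$ on $\mathcal M$. Its expansion at $M$ is
$$\ell(M+\Delta)=\ell(M)+Y(\Delta)+\tfrac12\|\Delta\|_D^2,\qquad \|\Delta\|_D^2=\frac1N\sum_i\|f_\Delta(Z_i)\|^2. \tag{1}$$
We call the linear functional $Y$ the *residual* at $M$. The seminorm $\|\cdot\|_D$ is a norm exactly when the inputs are certified.

In the direction $(\dot A,\dot B)$, put $\dot M=\dot AB^T+A\dot B^T$. The first and second derivatives of $\mathcal L$ in this direction are
$$Y(\dot M)\qquad\text{and}\qquad\|\dot M\|_D^2+2Y(\dot A\dot B^T). \tag{2}$$

**Lemma A.1 (Frozen Key-Query Matrices).** Let $H=d(d+1)/2$, and let $Q_1,\dots,Q_H$ be a basis of the symmetric matrices. Then $A\mapsto AB^T$ is a bijection from $F^{d\times H}$ to $\mathcal M$.

*Proof.* The dimensions agree, so it suffices to prove injectivity. Suppose that $\sum_hs_hb_h=0$, where $s_h=\sum_j\sigma_{hj}x_j$. The tensor $T_{jkl}=\sum_h\sigma_{hj}Q_h[k,l]$ is antisymmetric in $(j,k)$ and symmetric in $(k,l)$. Such a tensor is zero, so $\sigma=0$. Apply this to each row of $A$. ∎

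It follows that $\mathcal L^*=\min_{\mathcal M}\ell$. By convexity, a point has loss above $\mathcal L^*$ exactly when its residual is nonzero.

**Lemma A.2 (Choosing the Residual).** Fix certified inputs, $M_0\in\mathcal M$, and a linear functional $Y$ on $\mathcal M$. There are realizable labels for which the residual at $M_0$ is $Y$.

*Proof.* Since $\|\cdot\|_D$ comes from an inner product, there is $M^*$ with $\langle M_0-M^*,\cdot\rangle_D=Y$. Take $y_i=f_{M^*}(Z_i)$. These labels are realizable by Lemma A.1. ∎

**Lemma A.3 (Flat Directions).** Let $\Phi$ be bilinear and let $g$ be $C^2$. Let $(a,b)$ be an SOSP of $g\circ\Phi$, and put $Y=Dg(\Phi(a,b))$. Suppose that
$$\Phi(\dot a,b)+\Phi(a,\dot b)=0\qquad\text{and}\qquad Y(\Phi(\dot a,\dot b))=0.$$
Then $Y(\Phi(\dot a,b'))=0$ and $Y(\Phi(a',\dot b))=0$ for all $a',b'$.

*Proof.* By the first hypothesis, the Hessian pairs $(\dot a,\dot b)$ with $(a',b')$ to give $Y(\Phi(\dot a,b'))+Y(\Phi(a',\dot b))$. By the second, the pairing of $(\dot a,\dot b)$ with itself is zero. The Hessian is positive semidefinite, so $(\dot a,\dot b)$ lies in its kernel. ∎

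Now let $Y\ne0$. Squares span the quadratic forms, so we can fix $\xi\in F$ for which the bilinear form
$$G(u,v)=Y(\xi^2uv^T),\qquad u,v\in\mathbb R^d,$$
is nonzero. Let $U_0$ and $U_0'$ be its left and right kernels. Put
$$F_0=\{\lambda\in F:\ Y(\lambda\mu\,uv^T)=0\text{ for all }\mu\in F\text{ and }u,v\in\mathbb R^d\}.$$
Then $\xi\notin F_0$. All of these objects are determined by $Y$ and the choice of $\xi$.

**Lemma A.4 (Forbidden Relations).** Let $(A,B)$ be an SOSP with residual $Y\ne0$.

(a) If $s\in F^H$ satisfies $As=0$ or $Bs=0$, then all entries of $s$ lie in $F_0$. Consequently the columns of $A$ are linearly independent over $\mathbb R$, and so are those of $B$.

(b) Let $P,R\in\mathbb R^{d\times H}$ have columns $p_h,r_h$. If $PB^T+AR^T=0$ and $\sum_hG(p_h,r_h)=0$, then $p_h\in U_0$ and $r_h\in U_0'$ for all $h$.

*Proof.* (a) Suppose that $As=0$. Apply Lemma A.3 to $(\dot A,\dot B)=(0,vs^T)$, and test against $A'=\mu ue_h^T$. This gives $Y(s_h\mu\,uv^T)=0$, so $s_h\in F_0$. The case $Bs=0$ is symmetric. If $A\gamma=0$ with $\gamma\in\mathbb R^H$, then taking $s=\xi\gamma$ gives $\gamma=0$. The same holds for $B$.

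(b) Apply Lemma A.3 to $(\xi P,\xi R)$. Test against $B'=\xi ve_h^T$ and $A'=\xi ue_h^T$. ∎

At a spurious SOSP, let $\mathcal A,\mathcal B\subseteq F^d$ be the real spans of the columns of $A$ and $B$. By part (a), both have codimension
$$c=d^2-H\ge0 .$$

## B Proofs for Second-Order Stationary Points

### B.1 Proof of Theorem 2.4(a)

Suppose that $(A,B)$ is a spurious SOSP. Put
$$m=2d-2-c=H-(d-1)^2-1\ge2\sqrt d .$$
In particular, $c<2d-2$. Fix a vector $w\notin U_0$. Also fix a hyperplane $\bar F\subset F$ that contains $F_0$ but not $\xi$.

**Step 1: If $a\in\mathcal A$ and $\xi a=\sum_i\lambda_ia^{(i)}$ with $\lambda_i\in\bar F$ and $a^{(i)}\in\mathcal A$, then $a=0$.**

Write $a=A\gamma$ and $a^{(i)}=A\gamma_i$. Then $s=\xi\gamma-\sum_i\lambda_i\gamma_i$ satisfies $As=0$. Its entries lie in $\bar F$ by Lemma A.4(a), so $\gamma=0$.

**Step 2: The space $\{u\in\mathbb R^d:\xi u\in\mathcal A\}$ has dimension at most one.**

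Suppose that it contains independent vectors $u_1,u_2$. The space $\{\lambda_1u_1+\lambda_2u_2:\lambda_1,\lambda_2\in\bar F\}$ has dimension $2d-2>c$. It therefore contains a nonzero $a\in\mathcal A$. But $\xi a=\lambda_1(\xi u_1)+\lambda_2(\xi u_2)$, which contradicts Step 1.

**Step 3: The space $\{\lambda\in F:\lambda w\in\mathcal A\}$ has dimension at most one.**

Suppose that $\lambda_1w=A\gamma_1$ and $\lambda_2w=A\gamma_2$, with $\lambda_1,\lambda_2$ independent. The space
$$\{\lambda_1v_1+\lambda_2v_2:\ G(w,v_1)=G(w,v_2)=0\}$$
has dimension $2d-2>c$. It therefore contains a nonzero element $\lambda_1v_1+\lambda_2v_2=B\gamma$ of $\mathcal B$. Set
$$P=w\gamma^T,\qquad R=-v_1\gamma_1^T-v_2\gamma_2^T.$$
Then $PB^T+AR^T=0$, and $G(p_h,r_h)=0$ for every $h$. By Lemma A.4(b), every column of $P$ lies in $U_0$. Since $w\notin U_0$, this forces $\gamma=0$, a contradiction.

**Step 4: Counting.** The space
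$$\{(\lambda,u)\in\bar F\times\mathbb R^d:\ \lambda w+\xi u\in\mathcal A\}$$
has dimension at least $2d-1-c=m+1$. By Steps 2 and 3, its projections to the two factors have kernels of dimension at most one. Choose a hyperplane in it that meets both kernels trivially. This yields pairs $(\lambda_i,u_i)$, $i\in[m]$, in which the $\lambda_i$ are independent and the $u_i$ are independent.

The $\binom m2$ vectors $E_{ij}=\lambda_ju_i-\lambda_iu_j\in F^d$, for $i<j$, are then independent. They satisfy
$$\xi E_{ij}=\lambda_j(\lambda_iw+\xi u_i)-\lambda_i(\lambda_jw+\xi u_j).$$
By Step 1, their span meets $\mathcal A$ only in zero. Hence $\binom m2\le c=2d-2-m$, that is, $m(m+1)\le4d-4$. This contradicts $m\ge2\sqrt d$. ∎

### B.2 Proofs of Theorem 2.4(b) and Proposition 3.2

**Lemma B.1 (Ignored Coordinates).** Fix certified inputs and a set $I\subset[d]$. Suppose that all $V_h$ and $Q_h$ vanish in the rows and columns indexed by $I$. Suppose also that the $V_h$ are linearly independent, and that the $Q_h$ are linearly independent.

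Let $Y$ be a linear functional depending only on the coefficients $M[i,l;jk]$ with $i,j,k,l\in I$. Then there is a constant $C$ such that, in every direction,
$$Y(\dot M)=0\qquad\text{and}\qquad|Y(\dot A\dot B^T)|\le C\|\dot M\|_D^2 .$$

*Proof.* The entries of $\dot M$ in $I\times I$ vanish, so $Y(\dot M)=0$.

The quantity $Y(\dot A\dot B^T)$ is bilinear in the $I\times I$ blocks of the $\dot V_h$ and of the $\dot Q_h$. Direct expansion gives
$$\dot M[i,l;jk]=\sum_h\dot V_h[i,j]\,Q_h[k,l]\qquad(i,j\in I;\ k,l\notin I),$$
$$\dot M[i,l;jk]=\sum_hV_h[i,j]\,\dot Q_h[k,l]\qquad(i,j\notin I;\ k,l\in I).$$
By the independence assumptions, all those blocks are linear functions of $\dot M$. Since $\|\cdot\|_D$ is a norm, the bound follows. ∎

*Proof of Theorem 2.4(b).* Take $I=\{d\}$. Heads as in Lemma B.1 exist because $H\le(d-1)^2$. Let $Y_0(M)=M[d,d;dd]$, and let $C>0$ be its constant from the lemma. By Lemma A.2, choose labels whose residual at these heads is $Y_0/(2C)$. By (2), the point is an SOSP. Its residual is nonzero, so it is spurious. ∎

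*Proof of Proposition 3.2.* Take $I=\{d-2,d-1,d\}$. Put $S=ZZ^T$ and $z=Z[:,n]$. The teacher outputs $S_{d-1,d-2}\,z_d\,e_d$. The residual at $M=0$ is therefore
$$Y(M)=-\sum_{l,\ j\le k}M[d,l;jk]\ \mathbb E_D\big[S_{d-1,d-2}\,z_d\,S_{jk}\,z_l\big].$$
By sign invariance, the expectation vanishes unless $\{j,k,l\}=I$. So $Y$ has the form required by Lemma B.1. It is nonzero because the inputs are certified.

Split the indices in $[d-3]$ into disjoint pairs $\{j,k\}$, with at most one index left over. For each pair and each $i\in[d-3]$, form the two heads
$$(a_h,b_h)=(x_je_i,\ x_ke_i)\qquad\text{and}\qquad(x_ke_i,\ -x_je_i).$$
Their contributions to $AB^T$ cancel. There are at least $(d-3)(d-4)/2$ such pairs of heads, and we keep $H/2$ of them. The resulting $(A,B)$ satisfies the hypotheses of Lemma B.1 and has $AB^T=0$.

At $(\tau A,\tau B)$ the residual is still $Y$ and the gradient is zero. By (2), the second derivative is at least $(\tau^2-2C)\|\dot AB^T+A\dot B^T\|_D^2$. This is nonnegative for large $\tau$. ∎

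## C Proofs for Local Minima

### C.1 Proof of Theorem 2.5(a)

We first bound the span of a product of matrix spaces from below, by a standard leading-term argument.

**Lemma C.1 (Products of Matrix Spaces).** Let $\mathcal R\subseteq\mathbb R^{v\times H}$ and $\mathcal S\subseteq\mathbb R^{H\times d}$ be subspaces. Let $\mathcal N$ be the span of all products $RS$ with $R\in\mathcal R$ and $S\in\mathcal S$. Then
$$d\dim\mathcal R\ \le\ v\operatorname{codim}\mathcal S+H\dim\mathcal N .$$

*Proof.* Choose real numbers $\alpha_i,\beta_h,\gamma_j$ that are linearly independent over $\mathbb Q$. In matrices of the three shapes, give the positions $(i,h)$, $(h,j)$ and $(i,j)$ the weights $\alpha_i-\beta_h$, $\beta_h-\gamma_j$ and $\alpha_i-\gamma_j$, respectively. The *leading position* of a nonzero matrix is its nonzero position of largest weight. By Gaussian elimination, the number of leading positions that occur in a subspace equals its dimension.

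Suppose that $R$ leads at $(i,h)$ and $S$ leads at $(h,j)$. Every nonzero term $R_{i'h'}S_{h'j'}$ has $\alpha_{i'}-\gamma_{j'}\le\alpha_i-\gamma_j$, with equality only for $(i',h',j')=(i,h,j)$. Hence $RS$ leads at $(i,j)$.

There are $d\dim\mathcal R$ triples $(i,h,j)$ for which $(i,h)$ is a leading position of $\mathcal R$. In each, either $(h,j)$ is not a leading position of $\mathcal S$, or $(i,j)$ is a leading position of $\mathcal N$. At most $v\operatorname{codim}\mathcal S$ triples are of the first kind, and at most $H\dim\mathcal N$ are of the second. ∎

Now suppose that $(A,B)$ is a local minimum with residual $Y\neq0$.

**Step 1: A family of local minima.** Let $\mathcal S=\{s\in F^H:Bs=0\}$. Since $Bs$ is a vector of $d$ quadratic forms,
$$\operatorname{codim}\mathcal S\le d^2(d+1)/2. \tag{3}$$
Every $A'$ in the affine space
$$\mathbb A=A+\operatorname{span}\{us^T:u\in\mathbb R^d,\ s\in\mathcal S\}$$
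satisfies $A'B^T=AB^T$. So there is an open neighborhood $\mathcal U$ of $A$ in $\mathbb A$ such that each $(A',B)$ with $A'\in\mathcal U$ is a local minimum with the same residual $Y$. Lemma A.4 applies at all these points, with the same $\xi$ and $G$.

**Step 2: A large space of relations.** Let $r\ge1$ be the rank of $G$. In suitable bases $G=I_r\oplus0$. Splitting the first $r$ coordinates into two groups gives subspaces $U_1\supset U_0$ and $U_1'\supseteq U_0'$ with
$$G(U_1,U_1')=0,\qquad\operatorname{codim}U_1=\lfloor r/2\rfloor,\qquad\operatorname{codim}U_1'=\lceil r/2\rceil .$$
In particular, $U_1\ne U_0$. Write $U^H$ for the matrices with $H$ columns in $U$, and define
$$\Gamma_{A'}:U_1^H\times(U_1')^H\to F^{d\times d},\qquad\Gamma_{A'}(P,R)=PB^T+A'R^T .$$
By Lemma A.4(b),
$$\ker\Gamma_{A'}\subseteq U_0^H\times(U_0')^H\qquad\text{for all }A'\in\mathcal U. \tag{4}$$

Replace $A$ by a point of $\mathcal U$ at which $\Gamma_{A'}$ has maximal rank. The rank is then constant near $A$ in $\mathbb A$.

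The domain of $\Gamma_A$ has dimension $H(2d-r)$. Every $T$ in its image satisfies $w^TTw'=0$ for $w\perp U_1$ and $w'\perp U_1'$. So its rank is at most $d(d^2-\lfloor r^2/4\rfloor)$.

Let $\mathcal R\subseteq(U_0')^H$ be the projection of $\ker\Gamma_A$ to the second factor. This projection is injective, because the columns of $B$ are independent. Hence
$$\dim\mathcal R\ \ge\ H(2d-r)-d^3+d(r^2-1)/4. \tag{5}$$

**Step 3: The products $Rs$ span a small space.** Let
$$\mathcal N=\operatorname{span}\{Rs:R\in\mathcal R,\ s\in\mathcal S\}\subseteq F^d.$$
We claim that $\mathcal N\cap\mathcal B=0$.

Fix $u\in U_1\setminus U_0$. Take $s\in\mathcal S$ and $(P,R)\in\ker\Gamma_A$, and put $A_t=A+tus^T$. The rank of $\Gamma_{A_t}$ is constant for small $t$. So $(P,R)$ extends to a smooth curve $(P_t,R_t)\in\ker\Gamma_{A_t}$. By (4), this curve lies in $U_0^H\times(U_0')^H$. Differentiating at $t=0$ gives
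$$\dot PB^T+A\dot R^T+u(Rs)^T=0,\qquad(\dot P,\dot R)\in U_0^H\times(U_0')^H .$$
By linearity, an identity of this form holds with any $\nu\in\mathcal N$ in place of $Rs$.

Suppose that $\nu=B\gamma$. The identity then says that $(\dot P+u\gamma^T,\dot R)\in\ker\Gamma_A$. By (4), $u\gamma^T\in U_0^H$, so $\gamma=0$. This proves the claim, and therefore
$$\dim\mathcal N\le d^2-H. \tag{6}$$

**Step 4: Counting.** Identify $U_0'$ with $\mathbb R^{d-r}$, and identify each $s\in F^H$ with its $H\times d$ coefficient matrix. Lemma C.1, together with (3), (5) and (6), gives
$$d\Big(H(2d-r)-d^3+\frac{d(r^2-1)}4\Big)\le(d-r)\frac{d^2(d+1)}2+H(d^2-H).$$
Put $\beta=H/d^2$ and $\rho=r/d\ge1/d$. Divide by $d^4$ and complete the square:
$$\Big(\beta-\frac{1+\rho}2\Big)^2+2\beta-\frac74\ \le\ \frac{1-\rho}{2d}+\frac1{4d^2}\ <\ \frac1{2d}.$$
Hence $\beta<\frac78+\frac1{4d}$, which means $H<(7d^2+2d)/8$. ∎

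### C.2 Proof of Theorem 2.5(b)

We use the quadratic case of a theorem of Hochster and Laksov (1987):

> If $qm\le\binom{m+2}3$, then for generic quadratic forms $g_1,\dots,g_q$ in $m$ variables, the $qm$ cubics $x_jg_i$ are linearly independent.

Independence is the nonvanishing of a minor with integer coefficients, so the forms can be chosen real. Take $m=d-1$ and $q=2\lfloor d(d+1)/12\rfloor$. These values satisfy the hypothesis.

**The heads.** All matrices are supported on the first $d-1$ rows and columns. We use two kinds of heads.

- There are $\binom{d-1}2$ *skew heads* with $V_h=Q_h=J_h$. The $J_h$ form a Frobenius-orthonormal basis of the skew-symmetric $(d-1)\times(d-1)$ matrices.
- There are $q/2$ *symmetric heads*. Their $q$ matrices $V_h,Q_h$ are the symmetric matrices of $g_1,\dots,g_q$, each used once.

Keep any $H$ of these heads, and call the resulting point $(A_0,B_0)$. Its $V_h$ are linearly independent, as are its $Q_h$.

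**Lemma C.2.** If $P,R\in\mathbb R^{d\times H}$ satisfy $PB_0^T+A_0R^T=0$, then $P+R=0$.

*Proof.* The hypothesis says that
$$\sum_h\big(p_h[i]\,Q_h[j,l]+V_h[i,j]\,r_h[l]\big)=0\qquad\text{for all }i,j,l. \tag{7}$$
Taking $i=d$ gives $p_h[d]=0$ for all $h$. Taking $l=d$ gives $r_h[d]=0$.

Multiply (7) by $x_ix_jx_l$ and sum over $i,j,l$. The skew heads drop out. What remains is a linear relation among the cubics $x_jg_i$ in $d-1$ variables. Hence $p_h=r_h=0$ for every symmetric head.

Summing now over the skew heads only, put
$$T_{ijl}=\sum_hJ_h[i,j]\,r_h[l]=-\sum_hp_h[i]\,J_h[j,l].$$
This tensor is antisymmetric in $(i,j)$ and in $(j,l)$. It is therefore invariant under cyclic shifts of its indices. By orthonormality,
$$r_h[l]=\sum_{i,j}J_h[i,j]\,T_{ijl}=\sum_{i,j}J_h[i,j]\,T_{lij}=-p_h[l].\qquad∎$$

**A uniform inequality.** Below, $\|\cdot\|$ is the Euclidean norm of the coefficients. By Lemma C.2, there is a constant $C_1>0$ with
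$$\|P+R\|\le C_1\|PB_0^T+A_0R^T\|\qquad\text{for all }P,R.$$
Write an arbitrary parameter as $A=\bar A+x_dP$ and $B=\bar B+x_dR$, where $\bar A$ and $\bar B$ do not involve $x_d$. Put $E=P\bar B^T+\bar AR^T$. Then
$$AB^T=\bar A\bar B^T+x_dE+x_d^2\,PR^T. \tag{8}$$
If $(\bar A,\bar B)$ is close enough to $(A_0,B_0)$, then
$$\|P+R\|\le C_1\|E\|+\tfrac13\big(\|P+R\|+\|P-R\|\big).$$
This gives $\|P+R\|\le\frac32C_1\|E\|+\frac12\|P-R\|$. Squaring, we obtain
$$4\langle P,R\rangle=\|P+R\|^2-\|P-R\|^2\le\tfrac92C_1^2\|E\|^2 .$$

Let $\Delta=AB^T-A_0B_0^T$. The matrix $A_0B_0^T$ does not involve $x_d$. By (8), the coefficients of $E$ are among those of $\Delta$. Since $\|\cdot\|_D$ is a norm, there is $C_2>0$ such that
$$\langle P,R\rangle\le C_2\|\Delta\|_D^2 \tag{9}$$
for all $(A,B)$ in a neighborhood of $(A_0,B_0)$.

**The labels.** By Lemma A.2, choose realizable labels whose residual at $A_0B_0^T$ is
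$$Y(M)=-\frac1{2C_2}\sum_iM[i,i;dd].$$
By (8), $Y(\Delta)=-\langle P,R\rangle/(2C_2)$. By (1) and (9), throughout the neighborhood,
$$\mathcal L(A,B)-\mathcal L(A_0,B_0)=-\frac{\langle P,R\rangle}{2C_2}+\frac12\|\Delta\|_D^2\ \ge\ 0 .$$
So $(A_0,B_0)$ is a local minimum. Its residual is nonzero, so it is spurious. ∎

## D Proofs for Generic Labels and Gradient Flow

### D.1 Proof of Theorem 2.7

We use four standard facts of real algebraic geometry (Bochnak et al., 1998):

- Projections of semialgebraic sets are semialgebraic.
- A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on an open set is smooth on a dense open subset.

The targets $t$ that admit an SOSP with $\Phi(a,b)\ne t$ form a semialgebraic set. It suffices to show that this set has empty interior. Suppose otherwise. Then on some nonempty open set $O$ there is a smooth family of SOSPs $(a(t),b(t))$ with
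$$e(t)=\Phi(a(t),b(t))-t\ne0 .$$

For $e\in\mathbb R^m$, let $S[e]$ be the $p\times q$ matrix defined by $a^TS[e]\,b=\langle e,\Phi(a,b)\rangle$. Put $S(t)=S[e(t)]$. After shrinking $O$, we may assume that $S(t)$ has constant rank. Stationarity says that
$$S(t)\,b(t)=0,\qquad S(t)^Ta(t)=0. \tag{10}$$

**Step 1: The Jacobian of $e$ is symmetric.** Let $g(t)=\frac12\|e(t)\|^2$. By (10), the terms of $\nabla g$ that come from differentiating $a$ and $b$ vanish. Thus $\nabla g=-e$, and $De=-\nabla^2g$ is symmetric.

Fix $t\in O$. Write $a,b,S$ for the values at $t$, and put $J=De(t)$.

**Step 2: $\operatorname{Im}S\subseteq\{S[J\tau]\,b:\tau\in\mathbb R^m\}$.** Let $a'$ be orthogonal to the subspace on the right. We must show that $S^Ta'=0$.

Put $\tau'=\Phi(a',b)$. For every $\tau$ we have $\langle J\tau,\tau'\rangle=a'^TS[J\tau]\,b=0$. Since $J$ is symmetric, $J\tau'=0$.

Let $\dot a,\dot b$ be the derivatives of $a(\cdot),b(\cdot)$ at $t$ in the direction $\tau'$. The derivative of $e$ in this direction is zero, and hence so is that of $S(\cdot)$. Differentiating the definition of $e$ and the equations (10) gives
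$$\Phi(\dot a,b)+\Phi(a,\dot b)=\Phi(a',b),\qquad S\dot b=0,\qquad S^T\dot a=0 .$$
The direction $(\dot a-a',\dot b)$ therefore satisfies both hypotheses of Lemma A.3. The lemma gives $S^T(\dot a-a')=0$, and so $S^Ta'=0$.

**Step 3: The kernels of $S(t)$ cover an open set.** Let $\Pi(t')$ be the orthogonal projection onto $\ker S(t')$. It is smooth in $t'$ because the rank is constant. Define
$$\Psi:O\times\mathbb R^q\to\mathbb R^q,\qquad\Psi(t',b')=\Pi(t')\,b' .$$
Then $\Psi(t,b)=b$. Let $K$ be the image of the differential of $\Psi$ at $(t,b)$.

Varying $b'$ shows that $K\supseteq\ker S$. Differentiating $S(t')\Psi(t',b)=0$ in the direction $\tau$ gives
$$S\,D\Psi(\tau,0)=-S[J\tau]\,b .$$
By Step 2, $SK=\operatorname{Im}S$. Together these facts imply $K=\mathbb R^q$. So $\Psi$ is a submersion at $(t,b)$, and its image contains a nonempty open set.

**Step 4: Contradiction.** Each $\tilde b$ in the image of $\Psi$ satisfies $S[e]\,\tilde b=0$ for some $e\ne0$. This $e$ is orthogonal to the image of $\Phi(\cdot,\tilde b)$, so that map is not onto.

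On the other hand, some $m\times m$ minor of $\Phi(\cdot,\tilde b)$ is a polynomial in $\tilde b$ that is nonzero at $b_0$. It cannot vanish on an open set. ∎

### D.2 Proof of Theorem 2.6

Let $\mathcal E=\{(f_M(Z_i))_{i\in[N]}:M\in\mathcal M\}$, a subspace of $\mathbb R^{dN}$. If $\mathcal E=0$ there is nothing to prove. Otherwise, consider the bilinear map into $\mathcal E$ given by
$$\Phi(A,B)=(f_{AB^T}(Z_i))_{i\in[N]} .$$
Take the matrices $Q_h$ of Lemma A.1 and pad them with zeros. For the resulting $B_0$, the map $\Phi(\cdot,B_0)$ is onto $\mathcal E$.

Let $t$ be the orthogonal projection of the label vector onto $\mathcal E$. Then
$$\mathcal L(A,B)=\mathcal L^*+\frac1{2N}\|\Phi(A,B)-t\|^2 .$$
Apply Theorem 2.7, and let $\pi$ be the resulting polynomial composed with the projection. ∎

### D.3 Proof of Corollary 3.1

(a) The flow exists for all positive times, because $\int\|\dot\Theta\|^2\,dt$ is at most the initial loss. A bounded gradient trajectory of a real analytic function converges to a critical point (Łojasiewicz, 1984). Under our hypotheses, every critical point with loss above $\mathcal L^*$ has a negative Hessian eigenvalue. Such a point is an unstable fixed point of the time-one map of the flow.

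For a $C^1$ map with everywhere invertible Jacobian, the set of points whose orbits converge to an unstable fixed point has measure zero (Lee et al., 2019). The time-one map has this property, which proves (a).

(b) Every local minimum of a real analytic function is Lyapunov stable under its gradient flow (Absil and Kurdyka, 2006). Take a bounded neighborhood of the point from Theorem 2.5(b) on which the loss is at least $\mathcal L(A_0,B_0)>0$. By stability, all trajectories that start in some smaller neighborhood remain in it. ∎
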